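\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}

\title{\bf Population Monotonicity of Vertex Cover Games:\\ A Short Proof by Marginal Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Xiao, Fang and Du (arXiv:2002.02824 \cite{XFD}) proved that the vertex cover game on a finite simple graph has a population monotonic allocation scheme (PMAS) if and only if the graph has no subgraph $K_3$, $C_4$ or $P_5$.
We give a short proof from the definitions.
Necessity comes from one inequality on three players.
For sufficiency, the pendant edges enter first and every edge pays its marginal cost.
The proof needs no classification of the graphs and no explicit minimum vertex covers.
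The same two steps yield short proofs of their dual-based description of PMAS-es and their stable matching description of integral PMAS-es.
\end{abstract}

\section{Introduction}

A basic question in cooperative game theory is how a group of players should divide a joint cost.
When the group is not fixed in advance, a division is needed for every coalition, and it is natural to ask that nobody pay more because somebody else has joined.
Such a family of divisions is called a population monotonic allocation scheme (PMAS).

The notion is due to Sprumont \cite{Sprumont}, who showed that in a submodular cost game one obtains a PMAS by charging marginal costs along any fixed order of the players.
Hamers et al.\ \cite{HMN} proved that a minimum coloring game has a PMAS exactly when its graph has no induced $P_4$ or $2K_2$, and constructed integral PMAS-es in that case.
Characterizations are also known for matching games \cite{XF}, assignment games \cite{Solymosi} and independent set games \cite{WXDX}.

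In the vertex cover game of Deng et al.\ \cite{DIN}, the players are the edges of a graph, and a coalition pays one unit for each vertex needed to cover it.
Okamoto \cite{Okamoto} determined when this game is submodular.
Xiao, Fang and Du \cite{XFD} proved that it has a PMAS if and only if the graph is $(K_3,C_4,P_5)$-free.
Their proof, the only direct one we know, excludes the three subgraphs by two computations and classifies the remaining graphs as forests of stars and double stars.
It then selects a special minimum cover for each coalition, defines a sharing rule with three cases, and checks efficiency and monotonicity against that structure.
Another route is available for triangle-free graphs, where the game is the coloring game on the complement of the line graph, but it leaves the work to the theorem of \cite{HMN}.

We prove the theorem of \cite{XFD} without using any earlier result.
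The three forbidden subgraphs amount to one local condition: two non-pendant edges never meet.
The condition is necessary because each of two such edges would have to pay the whole cost of the pair.
It is sufficient because it makes Sprumont's marginal cost rule work, even without submodularity, once the pendant edges are placed first.
Efficiency is then automatic, and monotonicity follows by exchanging a leaf for its neighbor.
The classification, the special covers and the three-case rule are no longer needed, and the triangle needs no computation of its own.

The ingredients have precedents.
The marginal cost rule is from \cite{Sprumont}, and the leaf exchange is a standard reduction for vertex cover.
Our three-player inequality is one half of the computation for $C_4$ and $P_5$ in \cite[Lemma 6]{XFD}.
It says that a non-pendant edge passes the whole cost to its neighbor.
This free rider property is derived in \cite[Theorem 3]{XFD} from the characterization, whereas we prove it first, for every graph.
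Wang et al.\ \cite[Lemma 7]{WXDX} use a similar conflict between two forced shares for independent set games.

Section \ref{sec:prel} fixes notation, and Section \ref{sec:main} contains the entire proof of the characterization.
Sections \ref{sec:dual} and \ref{sec:integral} recover the two descriptions of PMAS-es given in \cite{XFD}.
Section \ref{sec:end} closes with a remark on the method.

\section{Preliminaries}
\label{sec:prel}

\subsection{Cooperative game theory}
A \emph{cost game} consists of a finite set $N$ of players and a function $\gamma:2^N\to\mathbb{R}$ with $\gamma(\emptyset)=0$.
A \emph{PMAS} $\boldsymbol{a}$ assigns a real number $a_{S,i}$ to each nonempty $S\subseteq N$ and each $i\in S$, subject to
\begin{itemize}
\item[--] \emph{efficiency}: $\sum_{i\in S}a_{S,i}=\gamma(S)$;
\item[--] \emph{monotonicity}: $a_{T,i}\le a_{S,i}$ whenever $i\in S\subseteq T\subseteq N$.
\end{itemize}
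It is \emph{integral} if all its entries are integers.
A game with a PMAS is \emph{population monotonic}.

\subsection{Graph theory}
Throughout, $G=(V,E)$ is a finite simple graph.
It is \emph{$(K_3,C_4,P_5)$-free} if no subgraph of $G$, induced or not, is a triangle, a cycle on four vertices or a path on five vertices.
Two edges \emph{meet} if they are distinct and share an endpoint.
A \emph{leaf} is a vertex of degree one, and an edge is \emph{pendant} if it contains a leaf.
Degrees are always taken in $G$.
For $S\subseteq E$, we write $\delta_S(v)$ for the set of edges of $S$ containing $v$.

\subsection{Vertex cover games}
A \emph{cover} of $S\subseteq E$ is a set of vertices containing an endpoint of every edge of $S$.
The \emph{vertex cover game} $\Gamma_G$ has player set $E$, and $\gamma(S)$ is the minimum size of a cover of $S$.

\section{A local characterization for population monotonicity}
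\label{sec:main}

We begin with the three-player inequality.

\begin{lemma}
\label{lem:pair}
Let $\boldsymbol{a}$ be a PMAS for $\Gamma_G$.
If an edge $i$ meets a non-pendant edge $j$, then $a_{\{i,j\},i}\ge 1$.
\end{lemma}

\begin{proof}
Write $i=uv$ and $j=vw$, and choose an edge $k\ne j$ at $w$.
As $v\notin k$, the three edges of $T=\{i,j,k\}$ have no common vertex. Hence
\[
2\le\gamma(T)=a_{T,i}+a_{T,j}+a_{T,k}
\le a_{\{i,j\},i}+a_{\{j,k\},j}+a_{\{j,k\},k}
=a_{\{i,j\},i}+1.\qedhere
\]
\end{proof}

Next we put the forbidden subgraphs in local form.

\begin{lemma}
\label{lem:local}
$G$ is $(K_3,C_4,P_5)$-free if and only if no two non-pendant edges meet.
\end{lemma}

\begin{proof}
Any copy of $K_3$, $C_4$ or $P_5$ contains two meeting edges whose endpoints all have degree at least two.
Conversely, let $uv$ and $vw$ be distinct non-pendant edges.
Choose a neighbor $x\ne v$ of $u$ and a neighbor $y\ne v$ of $w$.
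If $uw\in E$, we have a $K_3$.
Otherwise $x,y\notin\{u,v,w\}$, and $xuvwy$ is a $C_4$ if $x=y$ and a $P_5$ if $x\ne y$.
\end{proof}

\begin{theorem}[Xiao, Fang and Du {\cite[Theorem 1]{XFD}}]
\label{thm:main}
The game $\Gamma_G$ has a PMAS if and only if $G$ is $(K_3,C_4,P_5)$-free.
\end{theorem}

\begin{proof}
We use the condition of Lemma \ref{lem:local}.
If a PMAS exists, then two non-pendant edges $i,j$ cannot meet:
by Lemma \ref{lem:pair}, each would pay at least $1$ in the coalition $\{i,j\}$, whose cost is $1$.

Conversely, suppose that no two non-pendant edges meet.
Fix a linear order $\prec$ on $E$ in which the pendant edges come first.
For $i\in S\subseteq E$, put
\[
m_{S,i}=\gamma(R\cup\{i\})-\gamma(R),\qquad\text{where } R=\{j\in S: j\prec i\}.
\]
The sum over $i\in S$ telescopes to $\gamma(S)$, which is efficiency.

If $i$ meets no edge of $R$, it needs a vertex of its own, so $m_{S,i}=1$.
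If $i$ meets some $j\in R$ at a vertex $v$, then $j$ is pendant, because one of the two is and $j\prec i$.
So the other endpoint of $j$ is a leaf.
A minimum cover of $R$ contains $v$ or this leaf, and the leaf can be exchanged for $v$.
The resulting cover also covers $i$, so $m_{S,i}=0$. Thus
\begin{equation}
\label{eq:rule}
m_{S,i}=
\begin{cases}
0&\text{if $i$ meets an earlier edge of $S$,}\\
1&\text{otherwise.}
\end{cases}
\end{equation}
Enlarging $S$ can only turn a $1$ into a $0$, which is monotonicity.
\end{proof}

We call such an order \emph{pendant-first}, and $\boldsymbol{m}$ its \emph{marginal scheme}.
The condition of Lemma \ref{lem:local} is tested by counting the non-pendant edges at each vertex.
Rule \eqref{eq:rule} is evaluated by scanning $S$ in order and marking the endpoints of each edge.
This gives the algorithmic statement \cite[Corollary 2]{XFD} in the following form.

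\begin{corollary}
In time $O(|V|+|E|)$ one can decide whether $\Gamma_G$ has a PMAS and, if it does, compute the shares of any given coalition in a fixed integral PMAS.
\end{corollary}

\section{The dual-based description of PMAS-es}
\label{sec:dual}

The non-pendant edges of a $(K_3,C_4,P_5)$-free graph are called \emph{free riders} in \cite{XFD}.
Lemma \ref{lem:pair} and the usual complementary slackness count give the next result with no case analysis on the components of a coalition.
Nonnegativity holds in all monotonic games \cite{HMN}; we include its short proof.

\begin{theorem}[{\cite[Theorem 3]{XFD}}]
Let $\boldsymbol{a}$ be a PMAS for $\Gamma_G$, and let $C$ be a minimum cover of a nonempty set $S\subseteq E$.
\begin{enumerate}[label=\textup{(\alph*)}]
\item For $i\in S$ we have $a_{S,i}\ge0$, with equality if $i$ is non-pendant and meets an edge of $S$.
\item For $v\in V$ we have $\sum_{i\in\delta_S(v)}a_{S,i}\le 1$, with equality if $v\in C$.
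\end{enumerate}
\end{theorem}

\begin{proof}
By monotonicity and efficiency, $\sum_{i\in R}a_{S,i}\le\gamma(R)$ for all $R\subseteq S$.
Taking $R=S\setminus\{i\}$ gives $a_{S,i}\ge\gamma(S)-\gamma(S\setminus\{i\})\ge0$, and taking $R=\delta_S(v)$ gives the inequality in (b).
If $i$ is non-pendant and meets $j\in S$, then $a_{S,i}\le a_{\{i,j\},i}=1-a_{\{i,j\},j}\le0$ by Lemma \ref{lem:pair}.
Finally,
\[
|C|=\sum_{i\in S}a_{S,i}\le\sum_{v\in C}\ \sum_{i\in\delta_S(v)}a_{S,i}\le|C|,
\]
so each inner sum equals $1$.
\end{proof}

\section{Integral PMAS-es, orders and stable matchings}
\label{sec:integral}

A \emph{preference system} gives each vertex a linear order on the edges containing it.
An edge \emph{dominates} another if it precedes it at a common endpoint.
A \emph{stable matching} of $S\subseteq E$, in the sense of Gale and Shapley \cite{GS}, is a set $M\subseteq S$ of pairwise disjoint edges such that each edge of $S\setminus M$ is dominated by an edge of $M$.
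The equivalence of (i) and (iii) below is \cite[Theorem 5]{XFD}.
Statement (ii) says that the construction of Section \ref{sec:main} produces every integral PMAS.

\begin{theorem}
Let $G$ be $(K_3,C_4,P_5)$-free. For a vector $\boldsymbol{a}=(a_{S,i})_{i\in S\subseteq E}$, the following are equivalent.
\begin{enumerate}[label=\textup{(\roman*)}]
\item The vector $\boldsymbol{a}$ is an integral PMAS.
\item It is the marginal scheme of a pendant-first order.
\item For some preference system that ranks every non-pendant edge last at both endpoints, $(a_{S,i})_{i\in S}$ is the incidence vector of a stable matching of $S$ for each nonempty $S\subseteq E$.
\end{enumerate}
\end{theorem}

\begin{proof}
(ii)$\Rightarrow$(i) was shown in the proof of Theorem \ref{thm:main}.

(i)$\Rightarrow$(ii).
While the set $R$ of pendant edges not yet listed is nonempty, list next some $j\in R$ with $a_{R,j}\ge1$.
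One exists because $\gamma(R)\ge1$ and $\boldsymbol{a}$ is integral.
Append the non-pendant edges, and let $\boldsymbol{m}$ be the marginal scheme of this order.

Suppose that $i$ meets an earlier edge $j$.
Then $a_{\{i,j\},j}\ge1$.
Indeed, this is Lemma \ref{lem:pair} if $i$ is non-pendant, and otherwise it follows from monotonicity, since $\{i,j\}\subseteq R$ when $j$ was listed.
Hence $a_{S,i}\le a_{\{i,j\},i}\le0$ whenever $i,j\in S$.
In all cases $a_{S,i}\le a_{\{i\},i}=1$.
By \eqref{eq:rule}, $\boldsymbol{a}\le\boldsymbol{m}$ entrywise, and efficiency forces $\boldsymbol{a}=\boldsymbol{m}$.

(ii)$\Leftrightarrow$(iii).
By Lemma \ref{lem:local}, a pendant-first order induces a preference system that ranks every non-pendant edge last at both endpoints.
Every such system arises in this way.
To see this, take the vertices of degree at least two in turn, and list the pendant edges at each in its order of preference; no edge is listed twice.
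Then append the remaining pendant edges, and finally the non-pendant edges.

It remains to show, for a pendant-first order, that $M=\{i\in S:m_{S,i}=1\}$ is the only stable matching of $S$.
By \eqref{eq:rule}, $M$ consists of the edges of $S$ that no edge of $S$ dominates.
So its edges are pairwise disjoint and belong to every stable matching of $S$.
Any $i\in S\setminus M$ is dominated at some endpoint $v$ by the first edge $j$ of $\delta_S(v)$.
As before, $j$ is pendant and meets other edges only at $v$, so $j\in M$.
Thus $M$ is stable, and no edge of $S$ can be added to it.
\end{proof}

\section{Concluding remarks}
\label{sec:end}

In a submodular game, every order of the players gives a PMAS by marginal costs.
For vertex cover games, a single order chosen from the degrees alone decides the matter:
on any graph $G$, either the marginal scheme of a pendant-first order is a PMAS, or $\Gamma_G$ has none.
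As in \cite{XFD}, all vertices have unit cost.
Both Lemma \ref{lem:pair} and the leaf exchange use this, and we make no claim for weighted games.

\end{document}
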